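\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\E}{{\bf E}\,}
\newcommand{\gap}{{\rm gap}}
\newcommand{\mass}{{\rm mass}}

\title{Convex-Cost and Fair Integral Flows under Local\\
Submodular Constraints in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral submodular flows of minimum separable convex cost are studied in the case when the base-polyhedron is given as a sum of bounded base-polyhedra on at most $k$ nodes each. The edge costs are arbitrary real-valued discrete convex functions, accessed through an oracle. Let $N$ be the size of the instance and $U$ a bound on its integral capacities. For any fixed $\delta,C>0$, we give a randomized algorithm that finds an exact optimum, together with a box and a face describing all optima, using $N^{1+\delta}k^{O(1)}\log U$ arithmetic operations and oracle calls. It errs with probability at most $N^{-C}\log U$. The bound does not depend on the costs. For bounded $k$, and in particular for network flows, it is within a factor $O(N^{\delta})$ of a lower bound on the number of cost evaluations. Within the same bound, and without forming exponentially large costs, we find a decreasingly minimal integral flow and the box and face whose existence was proved by Frank and Murota.
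\end{abstract}

\section{Introduction}

An integral flow may be called fair when its values are spread evenly over a given set $F$ of edges. One way to make this precise is to minimize a separable convex function, such as the square-sum. Another is to ask for an {\bf $F$-dec-min} (decreasingly minimal) flow: one whose values on $F$, listed in non-increasing order, form a lexicographically smallest sequence.

Frank and Murota studied the second notion for network flows \cite{FMnet} and for submodular flows \cite{FM}, which they call base-flows. They proved that the $F$-dec-min integral base-flows are cut out by a face of the base-polyhedron and a box of width at most one on $F$. Their strongly polynomial algorithm finds these objects in up to $|F|$ rounds, each of which solves a minimum cost problem. They also point out \cite[Remark 1.3]{FM} that dec-minimality amounts to minimizing a convex function of exponential growth, but that this does not readily give an algorithm of the same quality.

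The growth of the costs is an obstacle even for networks. For arbitrary convex costs, an exact integral optimum is found by scaling \cite{Minoux,HS}, which takes $O(m(m+n\log n)\log U)$ operations on $n$ nodes and $m$ edges \cite[Chapter 14]{AMO}. Iwata \cite{Iwata} extended scaling to base-flows. The almost-linear algorithms of Chen et al.\ \cite{Chen} and van den Brand et al.\ \cite{Brand}, and the recent near-linear one \cite{Near}, depend on the number of digits of the costs. For convex costs, \cite{Chen} guarantees a small additive error in the objective. When the objective is exponential, this says little about the flow below its largest values. Independence of the costs in almost-linear time was recently achieved for shortest paths \cite{Hair}.

We show that arbitrary convex costs can be minimized exactly in almost-linear time, and that submodular constraints on small sets of nodes may be present. Sums of submodular functions with small supports have been studied for minimization in \cite{Kolmogorov,Axiotis}.

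\subsection{Main results}

An {\bf instance} consists of the following data.
\begin{itemize}
\item A loopless digraph $D=(V,A)$ with bounds $f,g:A\to\Z$, $f\le g$.
\item Sets $V_i\subseteq V$ with $|V_i|\le k$, and submodular functions $b_i:2^{V_i}\to\Z$ with $b_i(\emptyset)=b_i(V_i)=0$. Let $B_i$ be the base-polyhedron of $b_i$, regarded as a subset of $\R^V$, and let $B:=\sum_iB_i$.
\item For each $e\in A$, a real-valued function $\varphi_e$ on the integers of $[f(e),g(e)]$ with $\varphi_e(s-1)+\varphi_e(s+1)\ge2\varphi_e(s)$.
\end{itemize}
The functions $b_i$ and $\varphi_e$ are given by value oracles. Let $\psi_x(v)$ be the net in-flow of $x\in\R^A$ at $v$. We assume that the polyhedron of {\bf base-flows}
\[
Q=Q(f,g;B):=\{x\in\R^A: f\le x\le g,\ \psi_x\in B\}
\]
is non-empty, and we put $\Phi(x):=\sum_{e}\varphi_e(x(e))$. Let $N:=|V|+|A|+\sum_i|V_i|$, and let $U\ge2$ bound the absolute values of $f$, $g$ and the $b_i$. Network flows with prescribed net in-flows belong to the case $k=2$, since a vector with zero sum is a sum of at most $|V|-1$ such vectors on two nodes.

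\begin{theorem}\label{MAIN}
For any fixed $\delta,C>0$ there is a randomized algorithm which, for every instance, computes an integral minimizer of $\Phi$ over $Q$. It also computes integral bounds $f\le f^*\le g^*\le g$ and a face $B^{\triangledown}$ of $B$, given as a sum of faces of the $B_i$, such that the integral minimizers are exactly the integral elements of $Q(f^*,g^*;B^{\triangledown})$. The algorithm uses
\begin{equation}\label{bound}
O(N^{1+\delta}\,k^{O(1)}\log U)
\end{equation}
arithmetic operations and oracle calls, where the exponent of $k$ is an absolute constant. It errs with probability at most $N^{-C}\log U$.
\end{theorem}

Already for circulations, $\Omega(N\log U)$ evaluations of the costs are necessary (Proposition \ref{lower}). Thus \eqref{bound} is optimal up to the factor $N^\delta$ when $k$ is bounded.

Theorem \ref{MAIN} applies to the exponential cost that encodes dec-minimality, but it would then compute with very long numbers. A variant of the algorithm avoids this.

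\begin{theorem}\label{FAIR}
Let $Q$ be as above and $F\subseteq A$. With the operation count and error probability of Theorem \ref{MAIN}, and using only costs of absolute value $(NU)^{O(1)}$, one can compute an $F$-dec-min integral element of $Q$, as well as $f^*$, $g^*$ and a face $B^{\triangledown}$ such that these elements are exactly the integral elements of $Q(f^*,g^*;B^{\triangledown})$. Here $g^*-f^*\le1$ on $F$.
\end{theorem}

Applying Theorem \ref{MAIN} to $Q(f^*,g^*;B^{\triangledown})$, we also obtain a cheapest $F$-dec-min base-flow within the bound \eqref{bound}. Unlike the algorithm of \cite{FM}, ours is randomized and depends on $\log U$. We claim no improvement when $B$ is a single summand on all of $V$.

The algorithm keeps a log-concave probability density on each edge and each summand. A step changes one density so that, in expectation, the logarithm of their product at an unknown optimum increases. This quantity has a range of only $O(kN\log N)$, whatever the costs are. The step is drawn by a data structure prepared in Sections \ref{partitions} and \ref{probes}. Section \ref{narrow} treats polynomially bounded capacities, Section \ref{scaling} completes the proof of Theorem \ref{MAIN}, and Section \ref{decmin} proves Theorem \ref{FAIR}.

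\begin{remark}\rm
Several ingredients are borrowed. Making many small dual steps along cuts of a dynamic hierarchy is the approach of \cite{Brand}. Our hierarchy is modelled on \cite{Racke02,GRST,Brand}, and the recursion on a small core follows \cite{Madry,Chen,Brand}. Lemma \ref{robust} is in the spirit of R\"acke's random trees of low congestion \cite{Racke08}. Exponential densities serve as barriers in \cite{KV,BE}. Fixing constraints that have large multipliers goes back to Tardos \cite{Tardos}, and the rounding of submodular functions in Section \ref{scaling} is Iwata's device \cite{Iwata}.
\end{remark}

\subsection{Basic notions and notation}\label{basic}

We write $\widetilde y(Z):=\sum_{v\in Z}y(v)$. The base-polyhedron of a submodular function $b$ on $W$ is $\{y\in\R^W:\widetilde y\le b,\ \widetilde y(W)=b(W)\}$. For a potential $\pi$ and an edge $e=vw$, let $\Delta_\pi(e):=\pi(w)-\pi(v)$. For a cost vector $c$, let $c_\pi:=c-\Delta_\pi$. Flows may take negative values.

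We count real arithmetic operations, comparisons, random choices, and divisions with remainder of integers of absolute value $(NU)^{O(1)}$. We assume $2\le k\le N$. A quantity is {\bf polynomial} if it is $N^{O(1)}$ in absolute value. An event has {\bf high probability} if it fails with probability at most $N^{-C'}$, for a constant $C'$ of our choice. Exponents of $N$ may depend on $\delta$ and $C$, but exponents of $k$ do not.

We use standard facts on base-polyhedra \cite{Fujishige}. Faces of an integral base-polyhedron and its non-empty intersections with integral boxes are integral base-polyhedra. The face on which $\widetilde y(Z)=b(Z)$ is a direct sum of base-polyhedra on $Z$ and $W-Z$. Every base-polyhedron is the direct sum of its components, and a component on $W'$ has dimension $|W'|-1$. On at most $k$ nodes, value oracles for all these polyhedra, membership tests and exchange capacities cost $k^{O(1)}$ operations, by submodular function minimization.

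A {\bf configuration} is a base-flow $x$ together with vectors $y_i\in B_i$ whose sum is $\psi_x$. Configurations are themselves the base-flows of an {\bf expanded instance}. To form it, move each $B_i$ to new copies $v_i$ of the nodes $v\in V_i$, and add edges $vv_i$ with bounds $\pm U$ and zero cost. Hence configurations form an integral polytope \cite{EG}, and they still do after imposing integral bounds or passing to faces. We extend each $\varphi_e$ linearly between consecutive integers. As $\Phi$ is linear on unit boxes, the optimal configurations form the convex hull of the optimal integral ones.

Call $(x,y,\pi)$ {\bf consistent} if each $x(e)$ minimizes $\varphi_e(s)-\Delta_\pi(e)s$ over the integers of $[f(e),g(e)]$, and $y$ is an integral minimizer of $\pi y$ over $B$.

\begin{theorem}[see {\cite[Chapter 9 and Section 10.4.2]{Murota}}]\label{ssp}
An integral base-flow $x$ is optimal if and only if $(x,\psi_x,\pi)$ is consistent for some $\pi$. If $(x,y,\pi)$ is consistent, then some optimal integral base-flow $x'$ satisfies $\|x'-x\|_\infty\le\|\psi_x-y\|_1/2$.
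\end{theorem}

The second statement holds because the successive shortest path algorithm, started at $(x,y,\pi)$, makes $\|\psi_x-y\|_1/2$ unit augmentations along paths. We need four more known results.

\begin{theorem}[{\cite[Theorem 1.5 and Remark 4.6]{Brand}}]\label{tree}
Let a connected graph with $m$ edges and capacities in $[1,m^{O(1)}]$ undergo edge deletions. In total time $m^{1+o(1)}$ one can deterministically maintain a capacitated tree of polylogarithmic diameter that contains the nodes of the graph and has the following property. The minimum cut between any two disjoint sets of graph nodes is, in the tree, between $1$ and $m^{o(1)}$ times its value in the graph.
\end{theorem}

\begin{theorem}[{\cite{Chen,BNW} and \cite[Theorem 1.6]{Brand}}]\label{mcf}
In a digraph with $m$ edges and integral capacities and costs of absolute value $m^{O(1)}$, a minimum cost circulation and an optimal potential can be found with high probability in time $m^{1+o(1)}$. Under edge deletions, one can deterministically report after each deletion whether the minimum cost is still at most a given threshold, in total time $m^{1+o(1)}$.
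\end{theorem}

\begin{theorem}[\cite{KLOS}]\label{oblivious}
For a connected graph with $m$ arbitrarily oriented edges, one can construct with high probability a linear map $R$ that assigns to each zero-sum vector $d$ a flow $Rd$ with net in-flow $d$ and
$\|Rd\|_\infty\le m^{o(1)}\min\{\|p\|_\infty:\psi_p=d\}$.
Constructing $R$ and evaluating it take time $m^{1+o(1)}$.
\end{theorem}

\begin{theorem}[\cite{LV07,LV06}]\label{logconcave}
{\rm (a)} A log-concave real random variable of variance $\sigma^2$ is at least its mean with probability at least $1/e$, and its density is at most $1/\sigma$.

{\rm (b)} Let $h:\R^n\to\R\cup\{+\infty\}$ be convex with minimum $0$, given by a value oracle. Suppose that $\{h\le1\}$ contains a given ball of radius $1/r$ and lies in a given ball of radius $r$. Then the density proportional to $e^{-h}$ can be sampled within total variation distance $\epsilon$ in time polynomial in $n$, $r$ and $\log(1/\epsilon)$.
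\end{theorem}

Fix an integer $j_0>8/\delta$ and put $M:=\lceil N^{1/j_0}\rceil$. Before applying Theorems \ref{tree}--\ref{oblivious} to a small graph, we pad it with dummy edges to size at least $M$. Polynomial numbers are then admissible, high probability refers to $N$, and a graph of size $s$ takes time at most $sMN^{o(1)}$.

\section{Refining partitions}\label{partitions}

\subsection{A hierarchy that changes rarely}

Let $H$ be a digraph with at most $s\le N^{O(1)}$ nodes and edges, and with polynomial positive integral capacities $u$. Let $\partial X$ be the set of edges with exactly one end in $X$.

\begin{lemma}\label{hier}
While edges are deleted from $H$, one can maintain in total time $sMN^{o(1)}$ partitions ${\cal P}_0,\dots,{\cal P}_L$ of the nodes, where $L=O(\log N)$, ${\cal P}_0$ consists of the singletons, and each partition refines the next. Each class $X\in{\cal P}_i$ has a name and a polynomial integer $\kappa(X)$, and there is a node-function $\mu_i\ge0$ that is constant on each class of ${\cal P}_i$. With $\nu_i:=\mu_{i-1}+\mu_i$, the following hold.
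\begin{itemize}
\item[\rm(H1)] $\widetilde u(\partial X)\le\kappa(X)$ and $\kappa(X)/2\le\widetilde\mu_i(X)\le\kappa(X)$. Moreover, $\kappa=0$ on ${\cal P}_L$.
\item[\rm(H2)] If $Y\in{\cal P}_i$, $i\ge1$, then every zero-sum vector $d$ on $Y$ with $|d|\le2\nu_i$ is the net in-flow of a flow $p$ in $H[Y]$ with $|p|\le N^{o(1)}u$.
\item[\rm(H3)] For each node, the names and $\kappa$-values of the classes containing it change $O(\log^3N)$ times altogether.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $L$ so that $2^L$ exceeds the total capacity, and start with a single class on each level $i\ge1$. Classes will only be split. Let $n_X$ be the size of a class when it received its name. When $X$ is split, a part with more than $n_X/2$ nodes keeps the name, and any other part gets a new one. So a node meets at most $1+\log_2s$ names on each level.

Let $\kappa(X):=0$ if $\partial X$ has always been empty under the present name. Otherwise let $\kappa(X)$ be the least power of two that bounds all values taken by $\widetilde u(\partial X)$ under this name. Put $\mu_i:=\kappa(X)/n_X$ on $X$. This gives (H3), and (H1) apart from its last assertion. Positive values of $\mu_i$ are at least $1/s$.

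Let $\zeta$ be a sufficiently small constant multiple of $\log^{-3}N$. Call a subset $Z$ of $Y\in{\cal P}_i$, $i\ge1$, {\bf sparse} if the capacity between $Z$ and $Y-Z$ is less than $\zeta\,{\rm w}(Z)$, where ${\rm w}(Z):=\min\{\widetilde\nu_i(Z),\widetilde\nu_i(Y-Z)\}$. Whenever we find a sparse set, we split $Y$, and all lower classes inside $Y$, along $Z$.

\begin{claim}
No edge ever joins two classes of ${\cal P}_L$.
\end{claim}

\begin{proof}
Let $d_i$ be the total capacity of the edges that have at some time joined two classes of ${\cal P}_i$. Then $d_0\ge d_1\ge\cdots$. An edge meets $O(\log N)$ names on each level, so the latest $\kappa$-values of all names on level $i$ sum to $O(d_i\log N)$. Therefore all increases of $\nu_i$, over all nodes and including the initial values, sum to $O(d_{i-1}\log N)$.

Consider $\sum_{Y\in{\cal P}_i}t_Y\log_2(st_Y)\ge0$, where $t_Y:=\widetilde\nu_i(Y)$. Raising $\nu_i$ increases this sum by $O(\log N)$ per unit, and lowering $\nu_i$ does not increase it. Splitting a class along $Z$, with $\nu_i$ held fixed, decreases it by at least ${\rm w}(Z)$. Hence the sparse sets of level $i$ cut edges of total capacity $O(\zeta d_{i-1}\log^2N)$. Summing over the levels $i,\dots,L$ gives $d_i\le O(\zeta L\log^2N)\,d_{i-1}\le d_{i-1}/2$. Thus $d_L<1$, and so $d_L=0$.
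\end{proof}

It remains to find sparse sets. For each name $Y$ on a level $i\ge1$, apply Theorem \ref{tree} to $H[Y]$, and let $\gamma_0=N^{o(1)}$ be the quality of the tree. A node that leaves $Y$ loses its edges and gets weight zero. To keep the graph connected, add a permanent spanning path of total capacity $\zeta/(2\gamma_0s)$; a polynomial rescaling makes the capacities admissible.

Call a tree edge light if its capacity is less than $\zeta$ times the $\nu_i$-weight of each of its two sides. A light edge gives a sparse set, and we split until no light edge is left. Now let $Z\subset Y$, and take a minimum set of tree edges separating $Z$ from the other graph nodes. Root the tree at a weighted centroid. The subtrees below the chosen edges are the lighter sides of these edges, and they cover $Z$ or $Y-Z$. So the chosen edges have capacity at least $\zeta\,{\rm w}(Z)$. Allowing for the quality and the added path, the capacity between $Z$ and $Y-Z$ in $H$ is at least $\zeta\,{\rm w}(Z)/(2\gamma_0)$. A vector $d$ as in (H2) has $|\widetilde d(Z)|\le2{\rm w}(Z)$, so (H2) follows from the max-flow min-cut theorem.

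For the running time, keep each tree rooted and store, for each subtree, its weight and its number of members of $Y$. As the diameter is polylogarithmic, so is the cost of a change. An edge of capacity $a$ above a subtree of weight $t$ is light exactly if $a<\zeta t$ and $a+\zeta t<\zeta\widetilde\nu_i(Y)$. This is detected with a heap. We list the side with fewer members of $Y$, and charge the work to the nodes that get new names and to their edges. Each node and edge belongs to $O(\log^2N)$ named classes in all, and the time bound follows.
\end{proof}

\begin{corollary}\label{route}
There is $\gamma=N^{o(1)}$, $\gamma\ge1$, such that every $d$ with $|\widetilde d(X)|\le\kappa(X)$ for all classes $X$ is the net in-flow of a flow $p$ in $H$ with $|p|\le\gamma u$.
\end{corollary}

\begin{proof}
Let $d^i$ arise by averaging $d$ on each class of ${\cal P}_i$. Then $d^0=d$, $d^L=0$ and $|d^i|\le2\mu_i$. Apply (H2) to $d^{i-1}-d^i$ on each class of ${\cal P}_i$, and add the flows.
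\end{proof}

\subsection{Reduced costs that survive deletions}

For a digraph $G$ with positive integral capacities $u$ and real costs $c$, put
\begin{equation}\label{omega}
\omega(G):=\max\{cp:\psi_p=0,\ |p|\le u\}=\min_\pi\sum_eu(e)|c_\pi(e)|.
\end{equation}
The equality is linear programming duality. Under deletions, $\omega$ can fall through many orders of magnitude. The next lemma shows that a small set of edges, known in advance, is responsible for this.

\begin{lemma}\label{robust}
Let $G$ have at most $s$ nodes and edges, and let $q\ge1$. In time $sMN^{o(1)}$ one can find a potential $\pi$ and a set $E_1$ of at most $qN^{o(1)}$ edges such that, with high probability,
\[
|c_\pi(e)|\le O(\log N)\,\omega(G-E_0)
\]
for every edge $e\notin E_1$ and every set $E_0$ of at most $q$ edges.
\end{lemma}

\begin{proof}
It suffices to consider one set $E_0$ that minimizes $\omega(G-E_0)$. This set does not depend on our random choices.

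Apply Lemma \ref{hier} with unit capacities. Choose a uniformly random node $v_X$ in each class $X$. Consider $Y\in{\cal P}_i$ with $i\ge1$ and $\widetilde\nu_i(Y)>0$. Let $\bar\nu$ be the probability distribution on $Y$ proportional to $\nu_i$, and draw a hub $w_Y$ from it. By (H2), the support of $\bar\nu$ lies in one component of $G[Y]$. Let $R$ be the map of Theorem \ref{oblivious} for this component, and put
\[
p_Y:=R\Bigl(\sum_X\kappa(X)(\chi_{w_Y}-\chi_{v_X})\Bigr).
\]
Here $X$ runs over $Y$ and its children in ${\cal P}_{i-1}$, omitting those with $\kappa(X)=0$.

Fix an edge $a$, and let $t_v$ be the value of $R(\chi_v-\bar\nu)$ on $a$. By (H1), $\E|p_Y(a)|\le4\sum_v\nu_i(v)|t_v|$. The last sum is the value on $a$ of $Rd$, where $d:=\sum_v{\rm sign}(t_v)\nu_i(v)(\chi_v-\bar\nu)$. Since $|d|\le2\nu_i$, property (H2) gives $\E|p_Y(a)|\le N^{o(1)}$.

Orient the edges along $p_Y$ and cancel its directed circuits \cite{ST}. Let each node with positive out-flow pick one leaving edge, with probability proportional to the flow. Following the picks gives a path from each $v_X$ to $w_Y$. Given $p_Y$, the expected sum of $\kappa(X)$ over the paths through $a$ is at most $|p_Y(a)|$.

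Thus a class $X$ with $\kappa(X)>0$ has a path from $v_X$ to the hub of its parent and, unless it is on level $0$, a path from $v_X$ to its own hub. Let $c_X$ be the cost of the first path minus the cost of the second, counting backward edges negatively. Put $c_X:=0$ if $\kappa(X)=0$, and let $\pi(v):=-\sum_{X\ni v}c_X$.

For an edge $e$, the number $c_\pi(e)$ is the cost of a closed walk formed by $e$ and the paths of the classes $X$ with $e\in\partial X$. This walk uses each edge at most $4L+1$ times. If it avoids $E_0$, then $|c_\pi(e)|\le(4L+1)\omega(G-E_0)$. Since $|\partial X|\le\kappa(X)$, the expected number of edges whose walk meets $E_0$ is at most
\[
q+\sum_{a\in E_0}\sum_Y\E|p_Y(a)|\le\gamma_1q
\]
for an integer $\gamma_1=N^{o(1)}$. Let $E_1$ consist of the $2\gamma_1q$ edges with largest $|c_\pi|$, or of all edges if there are fewer. By Markov's inequality, the conclusion holds with probability at least $1/2$. Repeat $O(\log N)$ times, and keep the trial in which the largest $|c_\pi|$ outside $E_1$ is smallest.
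\end{proof}

\section{Probes of a changing network}\label{probes}

A {\bf network} is a digraph $G$ with polynomial positive integral capacities $u$, real costs $c$, and a real demand vector $d$ on the nodes. A {\bf probe} is a random linear function $\xi$ of flows, each of whose outcomes is either $0$ or $p\mapsto\pm p(e)/u(e)$ for an edge $e$.

\begin{theorem}\label{sampler}
Let $\theta'>0$. Let a network with $O(N)$ nodes and edges undergo a polynomial number $T$ of operations. Each is an edge insertion, an edge deletion, a change of one demand, or a request for a probe, and may depend on earlier answers. There are $\alpha=N^{o(1)}$, $\alpha\ge1$, independent of $\theta'$, and a data structure with total time $(N+T)M^2N^{o(1)}$ which, with high probability, has the following properties at all times.
\begin{itemize}
\item[\rm(A)] It may report that the network is {\bf balanced}, in which case some $p$ satisfies $\psi_p=d$ and $|p|\le\alpha\theta'u$. Otherwise it can draw a probe with $\E\xi(p)\le-\theta'$ for every $p$ with $\psi_p=d$.
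\item[\rm(B)] It holds a number $0\le\ell\le\alpha\,\omega(G)$, and can draw a probe with $\ell\,\E\xi(p)=cp$ for every circulation $p$.
\end{itemize}
The expectations are over the fresh random choices of the draw.
\end{theorem}

\begin{proof}
We prove by induction on $j=0,\dots,j_0$ that networks of size $M^jN^{o(1)}$ can be handled in time $(M^j+T_1)M^2N^{o(1)}+T_2N^{o(1)}$. Here $T_1$ counts insertions and deletions, and $T_2$ counts the other operations.

Two probes are basic. Given a set $X$ and a positive $\kappa\ge\widetilde u(\partial X)$, the {\bf cut probe} takes $e\in\partial X$ with probability $u(e)/\kappa$, with the plus sign if $e$ enters $X$ and the minus sign otherwise. With the remaining probability it is $0$. Its expectation is $\widetilde\psi_p(X)/\kappa$. Given $\pi$, the {\bf cost probe} takes $e$ with probability proportional to $u(e)|c_\pi(e)|$, with the sign of $c_\pi(e)$.

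For $j=0$ we recompute after each operation, using strongly polynomial flow algorithms. Either $d$ can be routed within $\theta'u$, or a violated cut gives the probe in (A). An optimal potential in \eqref{omega} gives (B). If no flow has net in-flow $d$, the requirement on the probe in (A) is void, here and below.

Let $j\ge1$. We start afresh after every $q:=M^{j-1}$ insertions and deletions, and call such a period an epoch. At its start we apply Lemma \ref{robust}, obtaining $\pi_0$ and $E_1$. The edges of $E_1$, and those inserted during the epoch, are {\bf new}. The other edges are {\bf old}. They form a digraph $H$ that only loses edges, and we apply Lemma \ref{hier} to it.

\begin{claim}\label{pot}
In time $M^{j+1}N^{o(1)}$ per epoch one can maintain a potential $\pi$ that changes $O(\log N)$ times and satisfies $\ell_H:=\sum_{e\ {\rm old}}u(e)|c_\pi(e)|\le5\omega(G)$.
\end{claim}

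\begin{proof}
Let $\tau$ be the largest $|c_{\pi_0}(e)|$ over the old edges at the start. If $\tau=0$, take $\pi=\pi_0$. Otherwise note that $\omega$ is monotone under adding edges, so Lemma \ref{robust} gives $\tau\le O(\log N)\omega(G)$ throughout the epoch. Round $c_{\pi_0}$ on $H$ to a vector $\hat c$ of integer multiples of $\tau/N^{O(1)}$, so finely that $\sum_{e\ {\rm old}}u(e)|c_{\pi_0}(e)-\hat c(e)|\le\omega(G)$ throughout.

Let $\hat\omega$ be the value \eqref{omega} for $H$ and $\hat c$, so that $\hat\omega\le2\omega(G)$. In the unit of the rounding, $\hat c$ and $\hat\omega$ are polynomial integers. Replace each edge by two opposite ones and use Theorem \ref{mcf}. It provides an optimal potential $\pi_1$ for $\hat c$, and detects when $\hat\omega$ has fallen below half of its value at that time. Then we recompute $\pi_1$. This happens $O(\log N)$ times, and $\pi:=\pi_0+\pi_1$ satisfies $\ell_H\le2\hat\omega+\omega(G)\le5\omega(G)$.
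\end{proof}

Call a node a terminal if it has been an end of a new edge in this epoch. Call a class {\bf marked} if it contains a terminal. We define a smaller network $G'$ whose nodes are the marked classes, with classes on different levels regarded as distinct.
\begin{itemize}
\item Each new edge $e$ joins the singletons of its ends, with capacity $u(e)$ and cost $c_\pi(e)$.
\item Each marked $X$ with $\kappa(X)>0$ receives an edge $a_X$ from its parent, with capacity $\kappa(X)$ and cost $0$.
\item The demand $d'(X)$ is $\widetilde d(X)$ minus the sum of $\widetilde d(X')$ over the marked children $X'$ of $X$.
\end{itemize}
By (H3) and Claim \ref{pot}, $G'$ uses $qN^{o(1)}$ nodes and undergoes $qN^{o(1)}$ edge updates in an epoch. Unused nodes are kept isolated, with zero demand. Apply the induction hypothesis to $G'$, obtaining $\alpha'$ and $\ell'$.

A flow $p$ on $G$ gives a flow $p'$ on $G'$. It equals $p$ on new edges, and $p'(a_X)$ is the net amount entering $X$ along old edges. No new edge meets an unmarked class. Hence $\psi_p=d$ implies $\psi_{p'}=d'$, and circulations give circulations. A probe $\xi'$ of $G'$ {\bf lifts} to a probe $\xi$ of $G$ with $\E\xi(p)=\E\xi'(p')$: keep an outcome on a new edge, and replace an outcome on $a_X$ by the cut probe of $X$ in $H$, multiplied by the sign of the outcome.

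Conversely, let $\psi_{p'}=d'$, and send $p'$ along the new edges of $G$. Let $d''$ be the demand left for $H$. Summing the equations of $G'$ over a marked class $X$ and its marked descendants shows that
\begin{equation}\label{left}
\widetilde d''(X)=p'(a_X)\ \hbox{ for marked $X$},\qquad
\widetilde d''(X)=\widetilde d(X)\ \hbox{ for unmarked $X$},
\end{equation}
where $p'(a_X):=0$ if $\kappa(X)=0$.

We verify (A). If an unmarked class has $|\widetilde d(X)|>\theta'\kappa(X)$, use its cut probe with the appropriate sign. Otherwise, if $G'$ is not balanced, lift its probe. In the remaining case, report that $G$ is balanced. By \eqref{left} and Corollary \ref{route}, $d$ can then be routed within $\gamma\alpha'\theta'u$.

For (B), put $\ell:=\ell_H+\ell'$. With probability $\ell_H/\ell$ use the cost probe of $\pi$ in $H$, and otherwise lift the probe (B) of $G'$. If $\ell=0$, use the zero probe. For a circulation $p$ we get $\ell\,\E\xi(p)=c_\pi p=cp$. By \eqref{left} with $d=0$, an optimal circulation of $G'$ extends from the new edges to a circulation $p$ of $G$ with $|p|\le\gamma u$. Therefore
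\[
\omega(G')\le cp+\gamma\ell_H\le6\gamma\,\omega(G),
\]
and $\alpha:=5+6\gamma\alpha'$ serves for both (A) and (B).

We store the numbers $\widetilde d(X)$ and $d'(X)$ and the list of violating unmarked classes. The sets $\partial X$ and the old edges are kept in search trees for weighted sampling. By (H3), an epoch takes time $M^{j+1}N^{o(1)}=qM^2N^{o(1)}$, including the work on $G'$ and the demand changes that splits cause in $G'$. A demand change or a request in $G$ costs polylogarithmic time and $O(L)$ such operations in $G'$. This completes the induction.
\end{proof}

\section{Algorithm for narrow instances}\label{narrow}

Call an instance {\bf narrow} if the intervals $[f(e),g(e)]$ and the polytopes $B_i$ have polynomial diameter. A {\bf description} of an instance consists of a face $B_i^{\triangledown}$ of each $B_i$ and, for each edge, an integral interval $[f^*(e),g^*(e)]\subseteq[f(e),g(e)]$ on which $\varphi_e$ is linear. We require that the optimal configurations are exactly the configurations lying in these faces and intervals, and that one of them lies in the relative interior of all of them.

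\begin{theorem}\label{narrowthm}
For a narrow instance, a description and an optimal integral base-flow can be found with high probability in $O(N^{1+\delta}k^{O(1)})$ operations.
\end{theorem}

\subsection{Blocks and their densities}

A {\bf block} is a bounded integral base-polyhedron $K$ on a set $W$ of at most $k$ nodes. Initially there is a {\bf base block} $-B_i$ for each $i$. There is also an {\bf edge block} $\{s(\chi_w-\chi_v):f(e)\le s\le g(e)\}$ for each edge $e=vw$, which we identify with its interval. A configuration is then a choice of one point in each block, with sum zero. Blocks will shrink and decompose, and the configurations of the present blocks are called {\bf current}.

Each block carries a convex function $h$, its {\bf exponent}, which is initially zero. On a base block, $h(y)=ty+{\rm const}$ for some $t\in\R^W$. On an edge block, $h$ is linear between consecutive integers. Put $h:=+\infty$ outside $K$, and $\gap(y):=h(y)-\min h$.

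Let $S$ be a large fixed power of $N$. We apply the following {\bf reductions} whenever possible.
\begin{itemize}
\item[(R1)] If all integers of an edge block but one have gap larger than $S$, fix the edge at that integer.
\item[(R2)] If two consecutive values in the sorted vector $t$ of a base block differ by more than $S$, let $Z$ be the set of nodes below this jump. Replace $K$ by its face on which $\widetilde y(Z)$ is maximum.
\item[(R3)] Replace a base block of dimension less than $|W|-1$ by its components, each with the restriction of $t$.
\end{itemize}
Blocks that are single points are set aside. The others, once no reduction applies, are {\bf regular}. Their dimension is $n=|W|-1\ge1$.

In (R2), let $b$ define $K$, and let $Z_j$ be the initial segments of $W$ in the order $t_1\le t_2\le\cdots$. The greedy formula gives $\gap(y)=\sum_j(t_{j+1}-t_j)(b(Z_j)-\widetilde y(Z_j))$. Hence {\em a reduction excludes only integral points of gap larger than $S$}. For a point that is not excluded, the gaps in the resulting blocks add up to its former gap.

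For a regular block let $\mass(h):=\int_Ke^{-\gap(y)}dy$, integrating over any $n$ of the coordinates. There is $\Gamma=O(\log N)$, $\Gamma\ge3$, such that
\begin{equation}\label{mass}
|\log\mass(h)|\le\Gamma n/3.
\end{equation}
The upper bound follows from narrowness. For the lower bound, $K$ contains a full-dimensional integral polytope that includes a minimizer of $h$ and on which the gap is polynomial. This is $K$ itself for a base block, and a unit interval for an edge block. Its volume is at least $1/n!$. Shrinking it towards the minimizer by a polynomial factor makes the gap at most $1$.

Let $T$ be an oriented spanning tree on $W$ with positive capacities $u$. Every zero-sum vector $y$ on $W$ equals $\psi_p$ for a unique flow $p$ on $T$. We use the coordinates $[y]_a:=p(a)/u(a)$ and the norm $\|y\|:=\max_a|[y]_a|$. Let $e_a$ be the unit vectors of these coordinates.

\begin{lemma}\label{frame}
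Let $y^0$ be an integral minimizer of $h$ on a regular block, and let ${\cal L}:=\{y:\gap(y)\le1\}$. With $k^{O(1)}\log N$ operations one can find a tree $T$, whose capacities are powers of two between $N^{-O(1)}$ and $N^{O(1)}$, such that $\|y-y^0\|\le2k^2$ on ${\cal L}$, and ${\cal L}$ contains $y^0+e_a$ or $y^0-e_a$ for each $a\in T$.
\end{lemma}

\begin{proof}
For an edge block, $T$ is the edge itself. Its capacity is the largest distance from $y^0$ within ${\cal L}$, rounded down to a power of two. This distance is at least $1/S$ and is found by binary search.

For a base block, $b':=b-\widetilde y^0$ is non-negative and submodular. Let $Z_{vw}$ minimize $b'$ over the sets containing $w$ but not $v$. Then $b'(Z_{vw})$ is the exchange capacity at $y^0$ in the direction $\chi_w-\chi_v$. Every non-empty proper subset $Z$ equals $\bigcup_{w\in Z}\bigcap_{v\notin Z}Z_{vw}$, so $b'(Z)\le\sum_{v\notin Z,\,w\in Z}b'(Z_{vw})$. By Hoffman's theorem, every $y\in K$ can therefore be written as
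\[
y=y^0+\sum_{v,w}s_{vw}(\chi_w-\chi_v),\qquad0\le s_{vw}\le b'(Z_{vw}).
\]
As $y^0$ is a minimizer, each term contributes non-negatively to $\gap(y)$. For $y\in{\cal L}$ this gives $s_{vw}\le\tau_{vw}:=\max\{s:y^0+s(\chi_w-\chi_v)\in{\cal L}\}$.

Let $T$ be a spanning tree of maximum $\tau$-weight in the complete digraph on $W$, and let $u$ be $\tau$ rounded down to powers of two. Every pair crossing the fundamental cut of $a$, in either direction, has weight at most $\tau_a$. Hence the tree flow of $y-y^0$ is at most $k^2\tau_a$ in absolute value on $a$. Since ${\cal L}$ has dimension $n$, we have $\tau_a>0$. Since exchange capacities are integers, $\tau_a\ge1/(kS)$.
\end{proof}

Let $Y$ be a random point of the block with density proportional to $e^{-h}$.

\begin{lemma}\label{local}
There is a power of two $\Lambda=k^{O(1)}$ such that every regular block has the following properties.
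\begin{itemize}
\item[\rm(L1)] $\gap(y)\ge\|y-y^0\|/\Lambda-1$, and $\E\exp(\|Y-y^0\|/\Lambda)\le2$.
\item[\rm(L2)] In the affine hull of $K$, a closed half-space containing a point within distance $1/\Lambda$ of $\E Y$ has probability at least $1/4$. In particular, all such points are in the relative interior of $K$.
\end{itemize}
\end{lemma}

\begin{proof}
We work in the tree coordinates. By convexity, $\gap(y)\ge\|y-y^0\|/(2k^2)-1$. The set ${\cal L}$ contains a simplex of volume $1/n!$. Therefore
\[
\E\exp\bigl(\|Y-y^0\|/(4k^2)\bigr)\le e^2\,n!\int_{\R^n}e^{-\|y\|/(4k^2)}dy=e^{O(k\log k)},
\]
and (L1) follows from Jensen's inequality.

For (L2), let $l$ be a linear form whose coefficients have absolute sum $1$. Let $\sigma^2$ be the variance of $l(Y)$. For $y^1\in{\cal L}$ put $Y':=(1-\frac1{2n})Y+\frac1{2n}y^1$. This map raises the gap by at most $1/2$ and shrinks volumes by a factor of at most $2$. So the density of $Y'$ is at most four times that of $Y$, whence
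\[
\Bigl(\frac{l(y^1-\E Y)}{2n}\Bigr)^2=\bigl(\E\,l(Y'-\E Y)\bigr)^2\le4\sigma^2.
\]
Thus $l$ varies by at most $8n\sigma$ on ${\cal L}$. It varies by at least $1/n$ on the simplex, so $\sigma\ge1/(8n^2)$. The variable $l(Y)$ is log-concave. By Theorem \ref{logconcave}(a), the half-space has probability at least $1/e-8n^2/\Lambda$, which is at least $1/4$ for $\Lambda\ge80k^2$.
\end{proof}

\subsection{The steps}

With $\alpha$ from Theorem \ref{sampler}, put
\[
\varepsilon:=\frac1{64\Lambda},\qquad\theta:=\frac{\varepsilon}{6\alpha^2},\qquad\eta:=\frac{\theta}{6\Lambda^2}.
\]
Whenever a regular block is created or changed, we compute its tree and a {\bf centre} $\bar y$, that is, a point of its affine hull with $\|\bar y-\E Y\|\le\theta$. By Lemma \ref{frame}, Theorem \ref{logconcave}(b) applies with $r=k^{O(1)}$. By (L1), averaging samples gives a centre with high probability in $k^{O(1)}N^{o(1)}$ operations.

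For a regular edge block $e$ with centre $\bar y_e$, let $c(e)$ be the slope of $\varphi_e$ on an integral unit interval containing $\bar y_e$. Define
\[
r_e(s):=\varphi_e(s)-\varphi_e(\bar y_e)-c(e)(s-\bar y_e),\qquad
I_e:=\Bigl\{s:\|s-\bar y_e\|\le\frac1{2\Lambda}\Bigr\},\qquad
\rho_e:=\max_{I_e}r_e.
\]
The function $r_e$ is convex and non-negative, and it vanishes at $\bar y_e$. By (L2), $I_e$ lies in the block. Put $\rho:=\sum_e\rho_e$.

Let $G$ be the network on $V$ formed by the trees of all regular blocks. The cost is $c(e)$ on edge blocks and $0$ elsewhere. The demand $d$ is minus the sum of all centres and all one-point blocks. We maintain $G$ by Theorem \ref{sampler} with $\theta':=3\theta$, measuring flows in a fixed small unit so that capacities are integral.

For a current configuration $z$, let $p_z$ be the flow on $G$ that represents, in each block, the difference between $z$ and the centre. Then $\psi_{p_z}=d$. Conversely, by (L2), every $p$ with $\psi_p=d$ and $|p|\le u/(2\Lambda)$ comes from a current configuration in the relative interior of all blocks. For current configurations $z$ and $x$,
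\begin{equation}\label{expand}
\Phi(z)-\Phi(x)=c(p_z-p_x)+\sum_er_e(z(e))-\sum_er_e(x(e)).
\end{equation}

A step adds a function $\hat h$ to one exponent, in one of two ways.
\begin{itemize}
\item A {\bf tilt} by the probe outcome $\pm p(a)/u(a)$ adds $\hat h(y):=\pm\eta[y-\bar y]_a$ in the block of $a$. The outcome $0$ changes nothing. In both cases $\hat h(z)=\eta\,\xi(p_z)$.
\item A {\bf bend} of an edge $e$ with $\rho_e>0$ adds $\hat h:=\eta\,r_e/\rho_e$.
\end{itemize}
The algorithm repeats the following, applying the reductions after each step.
\begin{enumerate}
\item If $G$ is not balanced, tilt by the probe (A).
\item If $G$ is balanced and $\ell+\rho>0$, then with probability $\ell/(\ell+\rho)$ tilt by the probe (B), and with probability $\rho_e/(\ell+\rho)$ bend $e$.
\item If $G$ is balanced and $\ell=\rho=0$, stop.
\end{enumerate}
The exponent of an edge is always a non-negative multiple of $\varphi_e$ plus an affine function. So a step takes $k^{O(1)}N^{o(1)}$ operations, and $O(k)$ operations on the data structure.

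\subsection{Analysis}

We assume that the centres and the data structure are correct. Formally, we stop the process at their first failure; with high probability none occurs in polynomially many steps. For a current configuration $z$, define
\[
\Psi_z:=\sum_{\rm regular\ blocks}\bigl[\gap(z)+\log\mass(h)+\Gamma n^2\bigr].
\]
The first two terms are minus the logarithm of the density at $z$. By \eqref{mass}, $\Psi_z\ge0$, and initially $\Psi_z=O(kN\log N)$.

Fix at most $N+1$ optimal integral configurations whose affine hull contains all optimal configurations. We call them {\bf witnesses}. We also stop the process if a reduction excludes a witness. In that last step, the changed block contributes to each $\Psi_z$ only its gap at $z$, taken after adding $\hat h$ and before the reductions.

\begin{claim}\label{onestep}
For a witness $z$, a tilt raises $\Psi_z$ by at most $\hat h(z)+2\eta\theta$, and a bend raises it by at most $\hat h(z)-\eta/8$.
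\end{claim}

\begin{proof}
If no reduction follows, the change is $\hat h(z)+\log\E e^{-\hat h(Y)}$. For a tilt, put $X:=\pm[Y-\E Y]_a$, so that $\hat h(Y)\ge\eta X-\eta\theta$. By (L1), $\|\E Y-y^0\|\le\Lambda$ and $\E e^{|X|/\Lambda}\le2e<6$. As $\E X=0$, the power series gives $\E e^{-\eta X}\le1+6\eta^2\Lambda^2=1+\eta\theta$, as required.

For a bend, $r_e\ge\rho_e$ on a half-line starting at an end of $I_e$. This half-line has probability at least $1/4$ by (L2). Hence $\E e^{-\hat h(Y)}\le1-(1-e^{-\eta})/4\le1-\eta/8$.

Suppose now that a reduction follows. We have $\min(h+\hat h)\ge\min h-1$. This is clear for a bend. For a tilt, (L1) gives $\hat h(y)\ge-\eta\Lambda(\gap(y)+3)$, and $\eta\Lambda\le1/3$. So the gap at $z$ rises by at most $\hat h(z)+1$. The dimensions of the resulting blocks sum to at most $n-1$. By \eqref{mass}, the other terms of $\Psi_z$ change by at most $\Gamma(2n-1)/3-\Gamma(2n-1)\le-2$. The total change is at most $\hat h(z)-1$.
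\end{proof}

The next lemma is the key point. The curvature of the costs spoils the linear approximation by at most $\rho/16$, while the bends gain $\rho/8$.

\begin{lemma}\label{drift}
For every witness $z$, each step lowers $\Psi_z$ by at least $\eta\theta$ in expectation.
\end{lemma}

\begin{proof}
In Case 1 the expected change is at most $\eta\,\E\xi(p_z)+2\eta\theta\le-\eta\theta$.

In Case 2 there is a current configuration $x$ with $|p_x|\le3\alpha\theta u\le\varepsilon u$. Let $p^\circ$ be a circulation with $|p^\circ|\le u$ and $cp^\circ=-\omega(G)\le-\ell/\alpha$. Then $p_x+\varepsilon p^\circ=p_{x'}$ for a current configuration $x'$. This configuration is within distance $1/(32\Lambda)$ of every centre, so $r_e(x'(e))\le\rho_e/16$ by convexity. As $z$ is optimal,
\begin{equation}\label{compare}
\Phi(z)\le\Phi(x').
\end{equation}
By \eqref{expand}, this implies
\begin{equation}\label{gain}
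c(p_z-p_x)+\sum_er_e(z(e))\le-\varepsilon\ell/\alpha+\rho/16.
\end{equation}
Since $p_z-p_x$ is a circulation, the probe (B) satisfies $\ell\,\E\xi(p_z)\le c(p_z-p_x)+3\alpha\theta\ell$. By Claim \ref{onestep} and \eqref{gain}, the expected change of $\Psi_z$, multiplied by $(\ell+\rho)/\eta$, is at most
\begin{align*}
\ell\,\E\xi(p_z)+2\theta\ell+\sum_er_e(z(e))-\rho/8
&\le\bigl((3\alpha+2)\theta-\varepsilon/\alpha\bigr)\ell-\rho/16\\
&\le-\theta(\ell+\rho).
\end{align*}
The sum may include the edges with $\rho_e=0$ because $r_e\ge0$. The last inequality uses $\varepsilon/\alpha=6\alpha\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{narrowthm}]
Let $\Psi$ be the average of $\Psi_z$ over the witnesses. By Lemma \ref{drift}, it is a non-negative supermartingale, and the expected number of steps is $O(kN\log N)/(\eta\theta)=N^{1+o(1)}k^{O(1)}$. We abandon a run that takes four times this bound and start again. With high probability $O(\log N)$ runs suffice, and Theorem \ref{sampler} gives the operation count.

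If a witness is excluded, then $\Psi\ge S/(N+1)$ at that moment. By the maximal inequality for non-negative supermartingales, this has probability $O(kN^2\log N)/S$. So with high probability no witness is excluded. Each reduction only imposes linear equations, and hence all optimal configurations stay current.

When the algorithm stops, take the configuration $x$ provided by (A). It lies in the relative interior of all blocks. Moreover, $x(e)$ is interior to $I_e$, on which $r_e$ vanishes. As $\ell=0$, every circulation of $G$ has cost zero. By \eqref{expand},
\begin{equation}\label{final}
\Phi(z)-\Phi(x)=\sum_er_e(z(e))\quad\hbox{for every current configuration $z$.}
\end{equation}
Therefore the zero sets of the $r_e$, the values of the fixed edges, and the faces of the $B_i$ determined by the final base blocks form a description. The zero sets are found by binary search.

To get an integral optimum, run the algorithm once more on these intervals and faces. Use the costs $(s-f^*(e))^2+w_e(s-f^*(e))$, where the $w_e$ are independent random integers from a large polynomial range. Given the other weights, the optimum value is a minimum of polynomially many linear functions of $w_e$, one for each value on $e$. So only polynomially many choices of $w_e$ allow two optimal values on $e$. With high probability the optimal base-flow is thus unique, and hence integral; this is the isolation argument of \cite{KS}. By strict convexity, the intervals of the new description have length at most one. They contain the integral optimum in their relative interiors, so they are single points.
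\end{proof}

\section{Arbitrary capacities}\label{scaling}

\subsection{Proof of the main result}

We first find one optimum of the expanded instance, for which we keep the notation $f,g,B$. Extend each $\varphi_e$ to a discrete convex function on $\Z$. For a power of two $\lambda\ge2$, let $\Pi_\lambda$ be the problem of minimizing $\Phi$ over the base-flows with values in $\lambda\Z$ for the data
\[
f^\lambda:=\lambda\lfloor f/\lambda\rfloor,\qquad g^\lambda:=\lambda\lceil g/\lambda\rceil,\qquad
b_i^\lambda(Z):=\lambda\bigl(\lceil b_i(Z)/\lambda\rceil+|Z|\,|V_i-Z|\bigr).
\]
Let $\Pi_1$ be the expanded instance itself. For incomparable sets $X$ and $Y$, the function $|Z||V_i-Z|$ satisfies the submodular inequality with surplus $2|X-Y||Y-X|\ge2$. This absorbs the rounding, so $b_i^\lambda$ is submodular. We have $0\le b_i^\lambda-b_i\le k^2\lambda$. In particular, $\Pi_\lambda$ is feasible, and division by $\lambda$ turns it into an instance.

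\begin{lemma}\label{prox}
Every optimum $x$ of $\Pi_{2\lambda}$ is within $\ell_\infty$-distance $O(k^2N\lambda)$ of an optimum of $\Pi_\lambda$.
\end{lemma}

\begin{proof}
Let $(x,\psi_x,\pi)$ be consistent for $\Pi_{2\lambda}$. By convexity, $\varphi_e(s)-\Delta_\pi(e)s$ has a minimizer $\hat x(e)$, among the values allowed in $\Pi_\lambda$, within $3\lambda$ of $x(e)$.

On each $V_i$, the vector $\psi_x$ is a convex combination of greedy vertices of $b_i^{2\lambda}$, for orders along which $\pi$ is non-decreasing. The same combination of greedy vertices in $\Pi_\lambda$ minimizes $\pi y$, and differs by $O(k^2\lambda)$ in each coordinate. Rounding within the optimal face to adjacent multiples of $\lambda$ gives a vector $\hat y$ such that $(\hat x,\hat y,\pi)$ is consistent for $\Pi_\lambda$. Since $\|\psi_{\hat x}-\hat y\|_1=O(k^2N\lambda)$, Theorem \ref{ssp} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MAIN}]
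For the least power of two $\lambda\ge U$, the problem $\Pi_\lambda$ is narrow after division by $\lambda$. Given an optimum of $\Pi_{2\lambda}$, restrict the edges of $\Pi_\lambda$ to the box provided by Lemma \ref{prox}. In the expanded instance each coordinate of a summand equals the value on an edge, so we may intersect the summands with the same box. After division by $\lambda$ the instance is narrow. Thus $O(\log U)$ applications of Theorem \ref{narrowthm} give an optimal integral configuration $z$ of the original instance.

Next, intersect all intervals and summands of the original instance with the boxes of radius one about $z$, and compute a description of this narrow instance. Let $O$ and $O'$ be the sets of optimal configurations of the original and the restricted instance. As $z$ is interior to the boxes, $O$ and $O'$ have the same affine hull. The relatively interior configuration $x$ of the description is therefore in the relative interior of $O$.

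Enlarge each interval of positive length to the maximal interval of linearity of $\varphi_e$ in $[f(e),g(e)]$ that contains it. Each face in the description contains the corresponding part of $z$, so it has the same affine hull as some face $B_i^{\triangledown}$ of $B_i$. Enlarge it to that face. Let $O''$ be the set of configurations in the enlarged intervals and faces.

The function $\Phi$ is linear on $O''$, and $O''$ agrees with $O'$ near $x$. Hence $O''\subseteq O$. Conversely, for $z'\in O$, the segment from $z'$ to $x$ can be prolonged within $O$. Since $\Phi$ is constant on it, each $\varphi_e$ is linear on it. Also $z'$ lies in the affine hull of $O'$. So $z'\in O''$, and we have a description of the original instance.

It remains to see that $B^{\triangledown}:=\sum_iB_i^{\triangledown}$ is a face of $B$. Let $B'$ be the smallest face of $B$ containing $\psi_x$. Then $B'=\sum_iB_i'$, where the $B_i'$ are the faces of the $B_i$ defined by the same linear function. Every decomposition of $\psi_x$ lies in the $B_i'$. One of them is relatively interior to the $B_i^{\triangledown}$, so $B_i^{\triangledown}\subseteq B_i'$. The relative interior of a sum is the sum of the relative interiors, so some decomposition is relatively interior to the $B_i'$. It gives an optimal configuration, whence $B_i'\subseteq B_i^{\triangledown}$. Thus $B^{\triangledown}=B'$.
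\end{proof}

\subsection{Lower bound for the number of evaluations}

The following is a direct-sum form of a classical bound for one variable; compare \cite{NY,Hochbaum}.

\begin{proposition}\label{lower}
A randomized algorithm that finds a minimum convex-cost integral circulation with probability at least $2/3$ needs, in the worst case, an expected number $\Omega(N\log U)$ of cost evaluations.
\end{proposition}

\begin{proof}
Let $U=2^n$ and $J_0:=\{0,\dots,U-1\}$. For $j=1,\dots,n$, let $J_j$ be the lower or the upper half of $J_{j-1}$, chosen at random. The convex function
\[
\varphi(s):=\max_{1\le j\le n}(4U)^{-j}\bigl({\rm dist}(s,J_j)-1/2\bigr)
\]
has the element of $J_n$ as its only integral minimizer. For $s\in J_{j-1}-J_j$ the maximum is attained by the $j$-th term. We may therefore answer a query $s$ by revealing the sets $J_j$ up to the first that misses $s$. In expectation, at most two new sets are revealed.

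Take $m$ disjoint directed circuits of length two, with bounds $0$ and $U-1$. Give one edge of each an independent copy of $\varphi$, and the other edge zero cost. If some set is unrevealed, the output is correct with probability at most $1/2$. So all $mn$ sets must be revealed with probability at least $1/3$, and the expected number of queries is at least $mn/6$.
\end{proof}

\section{$F$-dec-min base-flows}\label{decmin}

\begin{proof}[Proof of Theorem \ref{FAIR}]
We may assume $F\ne\emptyset$. The $F$-dec-min integral base-flows are the integral minimizers for the costs $(|F|+1)^s$ on $F$ and $0$ elsewhere. With these costs, each $\Pi_\lambda$ is again a dec-min problem, and the intervals of linearity are known without evaluation. Hence Section \ref{scaling} reduces our task to finding a description of a narrow instance. An integral optimum is then obtained by the last paragraph of Section \ref{narrow}, which uses polynomial costs. Strict convexity gives $g^*-f^*\le1$ on $F$.

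We run the algorithm of Section \ref{narrow} with dec-min witnesses, changing the costs on the way but keeping the exponents. We maintain an integer $\beta$ and a set $F'\subseteq F$ of unfixed edges. Initially $\beta=\max_{e\in F}g(e)$ and $F'$ consists of all unfixed edges of $F$. An edge leaves $F'$ when it is fixed. The present costs are
\[
\varphi_e(s):=\max\{0,s-\beta+1\}\ \ (e\in F'),\qquad\varphi_e:=0\ \ (e\notin F').
\]
Let $P$ be the integral polytope of current configurations whose values on $F'$ are at most $\beta$. We keep the following invariant.
\begin{equation}\label{inv}
\begin{array}{l}
\hbox{The $F$-dec-min integral configurations are exactly}\\
\hbox{the $F'$-dec-min integral elements of $P$.}
\end{array}
\end{equation}
Reductions that exclude no witness preserve \eqref{inv}. On integral elements of $P$, the present $\Phi$ counts the edges of $F'$ with value $\beta$. Therefore every dec-min configuration minimizes $\Phi$ over $P$. We make two changes to the algorithm.

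\smallskip
{\em Cutting.} If $I_e$ contains a point larger than $\beta$ for some $e\in F'$, restrict the block of $e$ to the values at most $\beta$. This rule has priority over Cases 1--3. It amounts to adding a function $\hat h$ with values $0$ and $+\infty$ that vanishes at the witnesses. By (L2), it removes probability at least $1/4$. The proof of Claim \ref{onestep} then shows that each $\Psi_z$ falls by at least $\log(4/3)$.

When no cut is due, the configurations $x$ and $x'$ in the proof of Lemma \ref{drift} belong to $P$. So \eqref{compare} holds. This is the only use of optimality in that proof, and the lemma remains valid.

\smallskip
{\em Descending.} In Case 3 we stop only if $F'=\emptyset$. Otherwise, since $\rho=0$, each $e\in F'$ is either {\bf high}, with $I_e\subseteq[\beta-1,\beta]$ and $c(e)=1$, or {\bf low}, with $I_e\subseteq(-\infty,\beta-1]$ and $c(e)=0$. The configuration $x$ in \eqref{final} belongs to $P$. Hence every dec-min configuration $z$ has $r_e(z(e))=0$ for all $e$, and its values on the high edges are $\beta-1$ or $\beta$.

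Restrict the high edges to $[\beta-1,\beta]$ and remove them from $F'$. As with a cut, this does not raise any $\Psi_z$. Since $\ell=0$, the sum of the values on the high edges is the same in all current configurations. Thus all current integral configurations have the same multiset of values on these edges, and we may ignore them in comparisons.

If low edges exist, let the new $\beta$ be the least integer that bounds all their intervals $I_e$ from above. It is smaller than the old one. The configuration $x$ satisfies all the new bounds, so by integrality some integral configuration does. Therefore every dec-min configuration satisfies them, and \eqref{inv} is preserved.

\smallskip
The supermartingale argument applies unchanged. With high probability no witness is excluded, and the expected number of tilts, bends and cuts is $N^{1+o(1)}k^{O(1)}$. When the algorithm stops, $F'$ is empty and $G$ is balanced. By \eqref{inv}, the final blocks form a description.

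It remains to account for the changes of $\beta$. After a descent, $c(e)$ and $\rho_e$ change only for the high edges and for those $e\in F'$ whose interval $I_e$ reaches above the new $\beta-1$. The latter are found with a heap, and there is at least one unless $F'$ is empty. Each of them is changed by a step before the next descent, or else is high at that descent and leaves $F'$. So the total number of these updates is proportional to $N$ plus the number of steps.

Finally, whenever we change the exponent of an edge of $F'$, we also restrict its block to the values at most $\beta$. This preserves the bounds of Claim \ref{onestep} and leaves the exponent with at most one breakpoint. We take the centres of edge blocks to be multiples of a fixed power of two of size $N^{-O(1)}$. Then a positive $\rho_e$ is at least $N^{-O(1)}$, so the slopes of the exponents stay polynomial as well.
\end{proof}

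Proposition \ref{lower} concerns general convex costs and does not apply to dec-minimality. We do not know whether the factor $\log U$ can be removed from Theorem \ref{FAIR}.

\end{document}
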